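\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\renewcommand{\S}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\proj}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generic Clustering in Mean-Field Transformer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field attention dynamics is known to cluster when the inverse temperature is small compared with a power of the mean of the initial measure. We remove this dependence on the data. Below a universal inverse temperature, and in every dimension, any mildly regular measure converges exponentially fast to a point mass after a small random shift. The exceptional shifts form a set of dimension at most one, and $n$ independent tokens synchronize in time $O(\log n)$. Both bounds are sharp. At every temperature and for every $d\ge3$, we prove a substitute for the center-stable manifold theorem: a generic density converges to no nondegenerate stationary measure other than a point mass.
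\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A transformer \cite{V17} updates a collection of tokens through many layers of self-attention. In the model of \cite{GLPR}, depth becomes time, and tokens $x_1,\dots,x_n\in\S$ move according to
\begin{equation}\label{eq:tokens}
\dot x_i=\frac1n\sum_{j=1}^n e^{\beta\ip{x_i}{x_j}}\,\proj_{x_i}x_j,\qquad \proj_x=I-xx^\top,
\end{equation}
where $\beta>0$ is an inverse temperature. Their empirical measure solves
\begin{equation}\label{eq:mf}
\partial_t\mu_t+\operatorname{div}(\mu_t\cX_{\mu_t})=0,\qquad 
\cX_\mu(x)=\int e^{\beta\ip xy}\,\proj_xy\ud\mu(y).
\end{equation}
This equation makes sense for any initial probability measure, and it is the Wasserstein gradient ascent of
\[
\sE[\mu]=\frac1{2\beta}\iint e^{\beta\ip xy}\ud\mu(x)\ud\mu(y).
\]
In the \emph{softmax} variant, $\cX_\mu(x)$ is divided by $\int e^{\beta\ip xy}\ud\mu(y)$. We refer to \cite{Rig} for a survey.

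For fixed $n$, almost every solution of \eqref{eq:tokens} converges to a single cluster \cite{MTG,CRMB,GLPR,PRY}. The proof rests on the {\L}ojasiewicz inequality and the center-stable manifold theorem. It gives no bound on the time needed, and it does not pass to the limit $n\to\infty$.

Chen, Lin, Polyanskiy and Rigollet \cite{CLPR} obtained global rates for \eqref{eq:mf}, extending results for $\beta=0$ from \cite{FL,MP}. They proved that an $L^2$ density whose mean has length $R_0$ converges exponentially fast to a point mass if $\beta\lesssim R_0^6$. They also exhibited a density that ends in two antipodal clusters, and they pointed out that neither finite-dimensional tool is available in the space of measures.

This leaves open the typical behavior at any \emph{fixed} $\beta>0$. However small $\beta$ is, the condition $\beta\lesssim R_0^6$ fails on an open set of densities. It also fails for $n$ uniform tokens when $n$ is large, since then $R_0\approx n^{-1/2}$. The uniform-in-time estimates of \cite{CLP}, for $\beta=0$, likewise require a nonzero mean. The analysis in \cite{BPA} describes how the flow leaves the uniform measure, but not how it ends.

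Our contributions are the following. First, we show that clustering is typical for all $\beta\le\beta_0$, where $\beta_0$ depends neither on the data nor on $d$ or $n$. We identify the size of the exceptional set and the order of the synchronization time. Second, for arbitrary $\beta$ and $d\ge3$, we show that generic densities avoid all nondegenerate saddle points of $\sE$. Along the way we prove that \eqref{eq:tokens} has finitely many equilibria up to rotation.

Saddle avoidance for Wasserstein gradient flows was studied in \cite{KS}, with perturbations measured in the Wasserstein metric, and in \cite{YKS}, with noise injected along the way. Here only the initial datum is perturbed, and the perturbation of a density is small in $L^p$. Our unstable directions are the fields $x\mapsto\proj_xw$ used in \cite{MTG,CRMB,CLPR}. We follow them along trajectories by means of indefinite quadratic forms, a classical device in the theory of exponential dichotomies \cite{Cop}.

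\section{Generic clustering in mean-field attention dynamics}

Distances on $\S$, including the one that defines $W_2$, are Euclidean. Densities and volumes refer to the uniform probability measure. We write $\cD_p$ for the set of probability densities in $L^p(\S)$ with the norm topology. A rotation means any element of $O(d)$.

Let $B_\sigma\subset\R^d$ be the closed ball of radius $\sigma<1$ about the origin. For $b\in B_\sigma$, put
\[
\Psi_b(x)=\frac{x+b}{|x+b|},\qquad \mu^b=(\Psi_b)_\#\mu .
\]
Thus $\mu^b$ is obtained by adding the same small vector to every token, once, and normalizing. Let $\mu^b_t$ be the flow started at $\mu^b$. Our only assumption on $\mu$ is that, for some $A\ge1$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:frostman}
\mu(B(x,\rho))\le A\rho^\alpha\qquad\text{for all }x\in\S,\ \rho>0 .
\end{equation}
A ball of radius $\rho$ has volume at most $\rho$. Hence a density $f\in\cD_p$ with $p>1$ satisfies \eqref{eq:frostman} with $A=\|f\|_p$ and $\alpha=1-1/p$. Bounded densities on compact submanifolds of positive dimension also qualify.

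\begin{theorem}\label{thm:main}
There are universal constants $\beta_0,r,c,C>0$ such that the following holds for all $d\ge2$ and $0<\beta\le\beta_0$, both for \eqref{eq:mf} and for its softmax variant. Let $\mu$ satisfy \eqref{eq:frostman}.
\begin{enumerate}
\item For all $b\in B_r$ outside a compact set of finite one-dimensional Hausdorff measure, $\mu_t^b$ converges exponentially fast to a point mass $\delta_{x_\infty}$.
\item Let $b$ be uniform in $B_\sigma$, where $0<\sigma\le r$, and let $\eps\in(0,1)$. With probability at least $1-\eps$,
\[
W_2(\mu^b_t,\delta_{x_\infty})\le \frac{C\sqrt A}{\alpha}\,e^{-c\alpha t}\qquad\text{for all }t\ge C\log\frac1{\sigma\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:open}
In the setting of Theorem~\ref{thm:main}, let $1<p<\infty$. The densities whose flow converges exponentially fast to a point mass form an open and dense subset of $\cD_p$.
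\end{corollary}

The exceptional set in Theorem~\ref{thm:main} can have dimension one for every $\beta>0$. The following construction is a variant of \cite[Example~2.7]{CLPR}.

\begin{example}[A segment of exceptional shifts]
Fix $e\in\S$. Let $\mu$ have a bounded density that is invariant under the rotations fixing $e$, with mass $1/2$ in each of the caps $B(\pm e,\rho)$. If $b\in B_r$ is parallel to $e$, then $\mu^b$ has the same properties with radius $2\rho$. For any such measure the field in \eqref{eq:mf} vanishes at $\pm e$. Its covariant derivative on the caps tends to $-(\sinh\beta)I$ as $\rho\to0$. For small $\rho$ both caps are therefore invariant, and the two clusters never merge.
\end{example}

The estimates behind Theorem~\ref{thm:main} also apply to empirical measures.

\begin{theorem}\label{thm:tokens}
There are universal constants $\beta_0,n_0,C>0$ such that the following holds for all $d\ge2$, $0<\beta\le\beta_0$ and $n\ge n_0$, both for \eqref{eq:tokens} and for its softmax variant. Let the initial tokens be independent with a common density $f$ such that $\log f$ is $L$-Lipschitz. Let $\eps\in(0,1)$. With probability at least $1-\eps$, there is $x_\infty\in\S$ such that
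\[
\max_i|x_i(t)-x_\infty|\le e^{-t/2}\qquad\text{for all }t\ge C\log\frac{n(d+L)}{\eps}.
\]
\end{theorem}

The mean-field flow of $f$ need not cluster here. The order $\log n$ is optimal for uniform tokens, as we show at the end of Section~\ref{sec:high}.

We now turn to \eqref{eq:mf} with arbitrary $\beta$. The velocity $\cX_\mu$ is the gradient on $\S$ of the potential
\[
V_\mu(x)=\frac1\beta\int e^{\beta\ip xy}\ud\mu(y).
\]
A measure $\mu$ is \emph{stationary} if $\cX_\mu=0$ on its support. We call it \emph{nondegenerate} if, in addition, $V_\mu$ is a Morse--Bott function. This means that each component of the critical set of $V_\mu$ is a submanifold whose tangent spaces are the kernels of the Hessian.

This condition concerns one function on the sphere, and it allows the second variation of $\sE$ to be degenerate. It holds for the uniform measure and for uniform measures on great subspheres. It holds for $m\delta_e+(1-m)\delta_{-e}$ unless $m/(1-m)=e^{\pm2\beta}$, since the potential is then a strictly convex function of $\ip xe$ with nonzero derivative at $\pm1$.

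Write $[\mu]$ for the set of rotations of $\mu$, and $\dist$ for the distance in $W_2$.

\begin{theorem}\label{thm:all}
Fix $d\ge3$, $\beta>0$ and $1\le p<\infty$. For every density in a residual subset of $\cD_p$, the flow $\mu_t$ of \eqref{eq:mf} has the following property. Let $\mu_*$ be any nondegenerate stationary measure that is not a point mass. Then $\dist(\mu_t,[\mu_*])$ does not tend to zero. If $\mu_*$ has finite support, it is not even a limit point of $\mu_t$.
\end{theorem}

The last assertion needs a replacement for the {\L}ojasiewicz inequality. We use the following fact. It fails for the Kuramoto model $\beta=0$, where every configuration with mean zero is an equilibrium.

\begin{theorem}\label{thm:finite}
Fix $d\ge2$, $\beta>0$ and positive masses $m_1,\dots,m_n$ with sum one. Up to rotation, there are finitely many stationary measures of the form $\sum_im_i\delta_{x_i}$.
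\end{theorem}

We close this section with what is not proved. The constant $\beta_0$ is small, and we have not tried to optimize it. For $\beta>\beta_0$, Theorem~\ref{thm:all} falls short of generic clustering. It does not exclude degenerate limits, or flows that drift forever among stationary measures of infinite support.

\section{Long time behavior at high temperature}\label{sec:high}

In Sections~\ref{sec:high}--\ref{sec:collapse}, $\cX_\mu$ denotes the velocity of either model. The constants $c,C$, and those implicit in $O(\cdot)$, are universal. We first choose $r$ small, and then $\beta_0\le r^2$ small in terms of $r$. Define
\[
M_t=\int x\ud\mu_t,\quad R_t=|M_t|,\quad \Sigma_t=\int xx^\top\ud\mu_t,\quad I_t=\int|\cX_{\mu_t}|^2\ud\mu_t,
\]
and $U_t=M_t/R_t$ when $R_t>0$.

A \emph{characteristic} is a solution of $\dot x=\cX_{\mu_t}(x)$, and $\phi_t$ denotes the flow map of this equation from time $0$. A \emph{Lagrangian solution} on a probability space $(\Omega,\nu)$ is a curve $X_t=\phi_t\circ X_0$, where $X_0$ has law $\mu_0$. The norm in $L^2(\nu;\R^d)$ is denoted by $\|\cdot\|$.

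\subsection{Basic estimates}

\begin{lemma}\label{lem:basic}
Let $0<\beta\le1$. Write $\cX_{\mu_t}(x)=\proj_xM_t+G_{\mu_t}(x)$. Then
\begin{equation}\label{eq:G}
|G_\mu(x)|\le C\beta,\qquad |G_\mu(x)-G_{\mu'}(x')|\le C\beta\big(|x-x'|+W_2(\mu,\mu')\big).
\end{equation}
The energy is nondecreasing, and
\begin{equation}\label{eq:expand}
\sE[\mu_t]=\frac1{2\beta}+\frac{R_t^2}2+\frac\beta4\operatorname{tr}\Sigma_t^2+O(\beta^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:I}
\int_0^\infty I_t\ud t\le C,\qquad I_s\le e^{C|t-s|}I_t,\qquad I_t\le C(1-R_t^2),
\end{equation}
and $1-R_t^2\le C(1-R_s^2)$ for $t\ge s$. Finally, let $x,x'$ be characteristics of flows $\mu,\mu'$ with means $M,M'$, and let $z=x'-x$. For almost every time,
\begin{equation}\label{eq:pair}
\Big|\frac{\mathrm d|z|}{\mathrm dt}+\frac{\ip Mx+\ip{M'}{x'}}2|z|\Big|\le|M'-M|+C\beta\big(|z|+W_2(\mu,\mu')\big).
\end{equation}
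\end{lemma}

\begin{proof}
In both models the attention weight is $1+O(\beta)$, and it is $O(\beta)$-Lipschitz in $x$, $y$ and $\mu$. This gives \eqref{eq:G}. Taylor expansion gives \eqref{eq:expand}.

The derivative of $\sE[\mu_t]$ equals $I_t$ for \eqref{eq:mf}, and it is at least $e^{-1}I_t$ for softmax. This gives the first bound in \eqref{eq:I}. The Lagrangian vector field is $C$-Lipschitz in $L^2(\nu)$. Comparing $X_t$ with its time translates therefore gives the second bound. The third follows from $|\proj_xy|^2\le2(1-\ip xy)$ and $\iint(1-\ip xy)\ud\mu_t\ud\mu_t=1-R_t^2$. The same identity shows that $\max\sE-\sE[\mu_t]$ lies between $e^{-\beta}(1-R_t^2)/2$ and $e^{\beta}(1-R_t^2)/2$. Monotonicity of the energy then gives $1-R_t^2\le C(1-R_s^2)$.

Since $\proj_xz=z+|z|^2x/2$ and $\proj_{x'}z=z-|z|^2x'/2$, we have
\[
\ip z{\proj_{x'}M'-\proj_xM}=\ip z{M'-M}-\tfrac12|z|^2\big(\ip Mx+\ip{M'}{x'}\big).
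\]
Together with \eqref{eq:G}, this proves \eqref{eq:pair}.
\end{proof}

\subsection{Main tools}

The first tool says that few shifts keep the mean small for a long time. It requires no regularity. A superscript $b$ refers to the flow started at $\mu^b$.

\begin{theorem}\label{thm:escape}
Let $\beta\le\beta_0$, and let $\mu$ be any probability measure on $\S$. The compact set
\[
\cA_t=\{b\in B_r:\ R^b_s\le r\text{ for all }s\in[0,t]\}
\]
is covered by at most $3e^{t/20}$ balls of radius $Ce^{-t/20}$. In particular, if $b$ is uniform in $B_\sigma$ with $\sigma\le r$, then
\begin{equation}\label{eq:prob}
\mathbb P(b\in\cA_t)\le C\sigma^{-2}e^{-t/20}.
\end{equation}
\end{theorem}

The second tool says that, once the mean has reached length $r$, everything outside one small set collapses.

\begin{theorem}\label{thm:collapse}
Let $\beta\le\beta_0$, and suppose that $R_s\ge r$ for some $s\le\tau$. For every $t\ge C(1+\tau)$ there are a time $t'\le t$ and a closed set $\Pi\subset\S$ such that both $\Pi$ and $\phi_{t'}(\S\setminus\Pi)$ have diameter at most $4e^{-ct}$. Moreover,
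\[
1-R_s^2\le C\big(e^{-ct}+\mu_0(\Pi)\big)\qquad\text{for all }s\ge t'.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:open}}

The map $\Psi_b$ is a diffeomorphism with $\|\Psi_b-\mathrm{id}\|_{C^1}\le C|b|$. Hence $\mu^b$ satisfies \eqref{eq:frostman} with $2A$ in place of $A$. If $b\in B_r\setminus\cA_\tau$, then Theorem~\ref{thm:collapse} and \eqref{eq:I} give
\[
I^b_t+1-(R^b_t)^2\le CAe^{-c\alpha t}\qquad\text{for }t\ge C(1+\tau).
\]
Since $\|\dot X^b_t\|^2=I^b_t$, the Lagrangian solution converges in $L^2$. Its limit is a constant $x_\infty$, because $R^b_t\to1$. Integrating the speed from $t$ to infinity gives the stated bound on $W_2$ for $t\ge C(1+\tau)$, with a smaller $c$.

By Theorem~\ref{thm:escape}, the set $\bigcap_\tau\cA_\tau$ has finite one-dimensional Hausdorff measure. This proves (1). For (2), apply \eqref{eq:prob} with $\tau=20\log(C\sigma^{-2}\eps^{-1})$.

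The same argument shows that a density in $\cD_p$ clusters exponentially fast if and only if $R_t>r$ at some time. This is an open condition. It is dense by (1), because $(\Psi_b)_\#f\to f$ in $L^p$ as $b\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:tokens}}

Put $D=n(d+L)/\eps$. We use twice the following fact. If $g$ is a probability density and $\log g$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, then
\begin{equation}\label{eq:ball}
\int_{B(x,\rho)}g\le C\Lambda\rho .
\end{equation}
Indeed, rotations by angles at most $1/\Lambda$ produce at least $c/(\Lambda\rho)$ disjoint copies of the ball. Each copy carries at least $e^{-1}$ times the mass of the original.

\emph{Step 1: the mean becomes large.} Let $\sigma=r/(n(d+L))$. The ratio of $f$ to $(\Psi_b)_\#f$ is at most $e^{C(d+L)|b|}$. So for $|b|\le\sigma$, the law of the sample is at most $C$ times the law of the shifted sample. Average over $b\in B_\sigma$, and apply \eqref{eq:prob} to the empirical measure. We find that $R_s>r$ for some $s\le C\log D$, with probability at least $1-\eps/3$.

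\emph{Step 2: all tokens but one collapse.} By \eqref{eq:ball}, with probability at least $1-\eps/3$ the initial tokens are at mutual distances at least $D^{-C}$. Suppose that both events occur. Apply Theorem~\ref{thm:collapse} at a deterministic time $t_1$, taken to be a large multiple of $\log D$. Then $\Pi$ contains at most one token, and $I_s+1-R_s^2\le C/n$ for $s\ge t'$.

For a token $x$, put $h=\ip x{U_s}$. Since $|\dot U_s|\le\sqrt{I_s}/R_s$,
\begin{equation}\label{eq:height}
\dot h\ge R_s(1-h^2)-C\beta-\sqrt{I_s}/R_s .
\end{equation}
Take $n_0$ large and $\beta_0$ small. For $s\ge t'$ we then have $R_s\ge0.99$, and $\dot h\ge0.01$ whenever $|h|\le0.99$. The tokens that started outside $\Pi$ have $h\ge0.99$ at time $t'$, and hence at all later times.

\emph{Step 3: the last token.} Let $t_2>t_1$. Let $F_i$ be the set of configurations at time $t_1$ whose evolution satisfies, throughout $[t_1,t_2]$,
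\[
R_s\ge0.99,\qquad \ip{x_i}{U_s}\le-0.99,\qquad \ip{x_j}{U_s}\ge0.99\quad(j\ne i).
\]
Take two configurations $x,x'\in F_i$ that differ only in the $i$th token. Along their evolutions put $u=|x_i-x_i'|$ and $v=\max_{j\ne i}|x_j-x_j'|$. We have $|M'-M|\le v+u/n$. So \eqref{eq:pair} gives
\[
\dot u\ge0.9u-1.1v,\qquad \dot v\le0.1(u+v).
\]
Hence $\frac{\mathrm d}{\mathrm dt}(u-2v)\ge0.65(u-2v)$. As $v(t_1)=0$ and $u\le2$, we get $u(t_1)\le2e^{-(t_2-t_1)/2}$.

Let $\Phi_t$ be the flow of the token system on $(\S)^n$, and let $\mathsf F$ be its vector field. The joint density $P_t$ of the tokens satisfies
\[
\log P_{t_1}=\log P_0\circ\Phi_{-t_1}-\int_0^{t_1}(\operatorname{div}\mathsf F)\circ\Phi_{-s}\ud s .
\]
The map $\Phi_{-s}$ is $e^{Cs}$-Lipschitz, and $\log P_0$ and $\operatorname{div}\mathsf F$ are $D^C$-Lipschitz. Thus $\log P_{t_1}$ is $D^C$-Lipschitz. Apply \eqref{eq:ball} to the conditional law of $x_i(t_1)$ given the other tokens. This shows that $F_i$ has probability at most $D^Ce^{-(t_2-t_1)/2}$. If $t_2$ is a large enough multiple of $\log D$, then $\bigcup_iF_i$ has probability at most $\eps/3$.

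Outside the three exceptional events, all tokens have $h\ge0.99$ from time $t_2+200$ on. By \eqref{eq:pair}, the diameter of the configuration then decays at rate at least $0.9$. Each speed is at most $C$ times this diameter. Therefore $\max_i|x_i(t)-x_\infty|\le Ce^{-0.9(t-t_2)}$ for some $x_\infty$, which proves the theorem. \qed

\medskip
For uniform tokens, $\mathbb ER_0^2=1/n$. Also $\mathbb EI_0\le C/n$, since the summands in \eqref{eq:tokens} are independent and centered given $x_i$. By \eqref{eq:I}, $R_t\le(R_0+\sqrt{I_0})e^{Ct}$. Hence $R_t$ stays small up to time $c\log n$ with probability tending to one, and the order $\log n$ cannot be improved.

\section{Escape from balanced states: Proof of Theorem~\ref{thm:escape}}

When two flows both have small mean, the difference $a$ of their means nearly solves $\dot a=(I-\Sigma_t)a$. Let $q_t$ be the largest eigenvalue of $\Sigma_t$, and recall that $\operatorname{tr}\Sigma_t=1$. There are two regimes:
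\begin{enumerate}
\item[(A)] If $q_t\le0.9$, then all eigenvalues of $I-\Sigma_t$ are at least $0.1$.
\item[(B)] If $q_t\ge0.6$, then one eigenvalue is at most $0.4$ and the others are at least $0.6$.
\end{enumerate}
A passage from (A) to (B) may destroy one unstable direction, so repeated passages could destroy all of them. We first show that the energy prevents a return.

\begin{lemma}\label{lem:return}
If $R_t\le r$ on $[t_0,t_1]$ and $q_{t_0}\ge0.85$, then $q_t\ge0.6$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:G},
\begin{equation}\label{eq:moments}
\dot M_t=(I-\Sigma_t)M_t+O(\beta),\qquad \|\dot\Sigma_t\|_{\rm op}\le C(R_t+\beta).
\end{equation}
Let $K$ be a large universal constant. Suppose that $q_s\le0.85$ and $R_s\ge K\beta$ at some time $s\in[t_0,t_1]$. From then on, as long as $q_t\le0.9$, we have $\dot R_t\ge R_t/20$. So $\int_s^tR\le20r$, and $\|\Sigma_t-\Sigma_s\|_{\rm op}\le Cr<0.05$. By continuity, $|q_t-q_s|<0.05$ on all of $[s,t_1]$.

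Now suppose that $q_t$ drops below $0.6$. Before that, there are times $s<s'$ with $q_s=0.85$ and $q_{s'}=0.7$. By the previous paragraph, both $R_s$ and $R_{s'}$ are less than $K\beta$. Since $q^2\le\operatorname{tr}\Sigma^2\le q$, monotonicity of the energy and \eqref{eq:expand} give $0.85^2\le0.7+C\beta$. This is false for small $\beta_0$.
\end{proof}

Let $X,Y$ be Lagrangian solutions on the same probability space, and let $\Sigma_t$ refer to $X$. Put $z=Y-X$, $a=\int z\ud\nu$ and $N=I-\Sigma_t$. Define
\[
Q_A=\ip{(N-\tfrac1{20})a}a-10^{-4}\|z\|^2,\qquad Q_B=\ip{(N-\tfrac12)a}a-10^{-5}\|z\|^2 .
\]

\begin{lemma}\label{lem:cone}
Suppose that both solutions have means of length at most $r$. Then $\dot Q_A\ge Q_A/10$ in regime {\rm(A)}, and $\dot Q_B\ge Q_B$ in regime {\rm(B)}.
\end{lemma}

\begin{proof}
We have $\proj_YM^Y-\proj_XM^X=\proj_Xa+(\proj_Y-\proj_X)M^Y$. So \eqref{eq:G} and \eqref{eq:moments} give
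\[
\|\dot z-\proj_Xa\|\le Cr\|z\|,\qquad|\dot a-Na|\le Cr\|z\|,\qquad\|\dot N\|_{\rm op}\le Cr .
\]
Write either form as $Q=\ip{(N-\lambda)a}a-\kappa\|z\|^2$. In the corresponding regime, $|(N-\lambda)a|\ge|a|/20$. Using also $|a|\le\|z\|$, we obtain
\begin{align*}
\dot Q-2\lambda Q&\ge2|(N-\lambda)a|^2-2\kappa|a|\,\|z\|+(2\lambda\kappa-Cr)\|z\|^2\\
&\ge(\kappa/10-200\kappa^2-Cr)\|z\|^2 .
\end{align*}
For small $r$, this is nonnegative for both values of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Assume that $\cA_t$ is nonempty. We construct a function $\ell:\cA_t\to[-1,1]$ such that
\begin{equation}\label{eq:graph}
|b-b'|\le C|\ell(b)-\ell(b')|+Ce^{-t/20}\qquad\text{for all }b,b'\in\cA_t .
\end{equation}
Splitting $[-1,1]$ into intervals of length at most $e^{-t/20}$ then gives the covering. The probability in \eqref{eq:prob} is thus at most $\min\{1,3e^{t/20}(Ce^{-t/20}/\sigma)^d\}$. Since $d\ge2$, this gives \eqref{eq:prob}.

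For $b,b'\in\cA_t$, let $X,Y$ be the solutions on $(\S,\mu)$ started at $\Psi_b,\Psi_{b'}$, and let $w=b'-b$. Since $\partial_b\Psi_b(x)=\proj_x+O(r)$ on $B_r$,
\begin{equation}\label{eq:start}
\|z_0\|^2\le2|w|^2,\qquad a_0=(I-\Sigma_0^b)w+O(r|w|).
\end{equation}
Let $\tau$ be the first time in $[0,t]$ at which $q^{b_*}_\tau\ge0.9$ for some $b_*\in\cA_t$. Let $e$ be a unit top eigenvector of $\Sigma^{b_*}_\tau$. If there is no such time, put $\tau=\infty$.

Suppose first that $\tau>0$. Then regime (A) holds on $[0,\tau\wedge t]$ for all $b\in\cA_t$. By \eqref{eq:start}, $|a_0|\ge0.09|w|$, and so $Q_A(0)\ge10^{-4}|w|^2$. Lemma~\ref{lem:cone} gives
\begin{equation}\label{eq:low}
|a_s|\ge10^{-2}\max\{\|z_s\|,\,e^{s/20}|w|\}\qquad\text{at }s=\tau\wedge t .
\end{equation}
Note that $|a_s|\le2r$. If $\tau=\infty$, this proves \eqref{eq:graph} with $\ell=0$.

Now let $\tau\le t$. Then $\|z_\tau\|\le Cr$ for every pair in $\cA_t$, by \eqref{eq:low} if $\tau>0$ and by \eqref{eq:start} if $\tau=0$. Comparing with $b_*$, we find that every $b\in\cA_t$ satisfies
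\[
q^b_\tau\ge0.85,\qquad\Sigma^b_\tau\le ee^\top+0.11I .
\]
By Lemma~\ref{lem:return}, regime (B) holds on $[\tau,t]$.

Call the pair $b,b'$ \emph{transverse} if \eqref{eq:low} holds and $|\ip{a_\tau}e|\le|a_\tau|/3$. For such a pair,
\[
Q_B(\tau)\ge\big(\tfrac12-\tfrac19-0.11-0.1\big)|a_\tau|^2\ge\tfrac1{10}|a_\tau|^2 .
\]
Since $Q_B(t)\le4$, Lemma~\ref{lem:cone} gives $|a_\tau|\le Ce^{-(t-\tau)/2}$. Then \eqref{eq:low} gives $|w|\le Ce^{-t/20}$.

If $\tau>0$, take $\ell(b)=\ip{M_\tau^b}e$. A pair that is not transverse satisfies
\[
|w|\le100|a_\tau|\le300|\ell(b)-\ell(b')|,
\]
and \eqref{eq:graph} follows. If $\tau=0$, take $\ell(b)=\ip be$. When $|\ip we|>|w|/2$, the bound \eqref{eq:graph} is immediate. Otherwise \eqref{eq:start} gives $|a_0|\ge0.7|w|$ and $|\ip{a_0}e|\le0.06|w|$, so the pair is transverse.
\end{proof}

\section{Collapse after escape: Proof of Theorem~\ref{thm:collapse}}\label{sec:collapse}

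As in \cite{MP,CLPR}, we follow the two caps centered at $\pm U_s$. We need to do so on only one time window, which we select using the energy.

By \eqref{eq:expand}, $R_s^2\ge r^2-C\beta\ge r^2/4$ for all $s\ge\tau$. Let $K=2+48/r$, let $J$ be a large integer, and let $t\ge K^J(1+\tau)$. The $J$ windows $[K^{-j-1}t,K^{-j}t]$, for $0\le j<J$, lie in $[1+\tau,\infty)$ and have length at least one. By the first two bounds in \eqref{eq:I}, on one of them we have $\sup I_s\le C/J$. Call this window $[T,KT]$, and note that $T\ge ct$ with $c=K^{-J}$.

Fix $J$ large and $\beta_0$ small in terms of $r$. Let $h=\ip x{U_s}$ denote the height of a characteristic. By \eqref{eq:height} and \eqref{eq:pair}, the following hold on $[T,KT]$:
\begin{itemize}
\item $\dot h\ge r/4$ whenever $|h|\le1/2$;
\item two characteristics in $\{h\le-1/2\}$ separate at exponential rate at least $r/8$;
\item two characteristics in $\{h\ge1/2\}$ approach at exponential rate at least $r/8$.
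\end{itemize}
At all times, by \eqref{eq:pair}, distances change at exponential rate at most $2$.

Let $\Pi$ be the set of initial points whose characteristics have $h\le-1/2$ at time $KT/2$. These have $h\le-1/2$ on all of $[T,KT/2]$. Hence
\[
\operatorname{diam}\Pi\le2e^{2T}e^{-r(K/2-1)T/8}=2e^{-T}.
\]
All other characteristics have $h\ge1/2$ on $[KT/2+4/r,KT]$. So at time $t'=KT$ they lie in a set of diameter at most $2e^{1/2-rKT/16}\le4e^{-T}$. Consequently
\[
1-R_{t'}^2=\frac12\iint|x-y|^2\ud\mu_{t'}\ud\mu_{t'}\le8e^{-2T}+4\mu_0(\Pi).
\]
By Lemma~\ref{lem:basic}, this bound persists at all later times up to a constant factor. \qed

\section{Arbitrary temperature: Proof of Theorem~\ref{thm:all}}\label{sec:all}

From now on we consider \eqref{eq:mf} with arbitrary $\beta>0$. Let $\mu_*$ be a nondegenerate stationary measure with potential $V_*$. Constants may depend on $d$, $\beta$ and $\mu_*$. A flow is \emph{$\delta$-trapped} on a time interval if $\dist(\mu_t,[\mu_*])\le\delta$ there, and $o(1)$ refers to $\delta\to0$. The dissipation is continuous in the measure and vanishes on $[\mu_*]$. Hence trapped flows have $I_t=o(1)$.

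\subsection{Main tools}

\begin{theorem}\label{thm:trap}
Let $d\ge3$ and $1\le p<\infty$, and suppose that $\mu_*$ is not a point mass. There is $\delta>0$ such that, for every $T_0\ge0$, the densities whose flow is $\delta$-trapped on $[T_0,\infty)$ form a closed, nowhere dense subset of $\cD_p$.
\end{theorem}

\begin{proposition}\label{prop:limit}
If $\mu_*$ has finite support and is a limit point of $\mu_t$, then $\dist(\mu_t,[\mu_*])\to0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By separability, the nondegenerate stationary measures other than point masses are covered by countably many open balls $B(\mu_j,\delta_j/2)$. Here each $\mu_j$ is such a measure, and $\delta_j$ comes from Theorem~\ref{thm:trap}. If $\dist(\mu_t,[\mu_*])\to0$, then the flow is $\delta_j$-trapped near some $[\mu_j]$ after some integer time. Its initial density therefore lies in a fixed countable union of nowhere dense sets. Proposition~\ref{prop:limit} gives the last assertion.
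\end{proof}

Proposition~\ref{prop:limit} is proved in Section~\ref{sec:finite}, and the rest of this section proves Theorem~\ref{thm:trap}. The difficulty comes from a small amount of mass that lingers near a saddle of $V_*$. When $\beta$ is large, this mass can amplify a perturbation faster than the unstable modes of $\mu_*$ do, and then linearization fails. We would like to delete it from the initial density. Deleting it changes the flow, and therefore changes which mass lingers. We resolve this with a fixed point argument.

\subsection{The linearized flow}

Write $g=\ip xy$, and define the matrices
\begin{align*}
h_\mu(x)&=\int e^{\beta g}\big(\beta(\proj_xy)(\proj_xy)^\top-g\proj_x\big)\ud\mu(y),\\
k(x,y)&=e^{\beta g}\proj_x(I+\beta yx^\top)\proj_y .
\end{align*}
Thus $h_\mu$ is the Hessian of $V_\mu$, extended by zero in the normal direction. We write $h_*$ for $h_{\mu_*}$. For $X$ with law $\mu$, define a self-adjoint operator on $L^2(\nu;\R^d)$ by
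\[
(H_Xz)(\omega)=h_\mu(X(\omega))z(\omega)+\int k(X(\omega),X(\omega'))z(\omega')\ud\nu(\omega').
\]
We write $H_\mu$ when $X$ is the identity on $(\S,\mu)$. If $X$ is a diffeomorphism of $\S$, then $H_X$ is unitarily equivalent to $H_\mu$.

Let $X,Y$ be Lagrangian solutions, and let $z=Y-X$. The derivative of $\cX_\mu$ at $x$ in a tangent direction $\zeta$ is $h_\mu(x)\zeta-\ip\zeta{\cX_\mu(x)}x$. Also $|z-\proj_Xz|=|z|^2/2$. So Taylor expansion gives the pointwise bound
\begin{equation}\label{eq:lin}
|\dot z-H_Xz|\le C\big(\|\dot X\|_\infty+\|z\|_\infty\big)\big(|z|+\|z\|\big).
\end{equation}
Moreover, $\|\frac{\mathrm d}{\mathrm dt}H_{X_t}\|_{\rm op}\le C\|\dot X_t\|_\infty$.

The next computation is the one used in \cite{MTG,CRMB} and \cite[Theorem~3.1]{CLPR}. Let $\xi_i(x)=\proj_xe_i$, where $e_1,\dots,e_d$ is the standard basis. Symmetrizing in $x$ and $y$ gives
\begin{multline*}
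\ip{H_\mu\xi_i}{\xi_i}=\frac12\iint e^{\beta g}\Big[\beta\big(\ip{\xi_i(x)}y+\ip{\xi_i(y)}x\big)^2\\
+2\ip{\xi_i(x)}{\xi_i(y)}-g\big(|\xi_i(x)|^2+|\xi_i(y)|^2\big)\Big]\ud\mu\ud\mu .
\end{multline*}
We have $\sum_i\ip{\xi_i(x)}{\xi_i(y)}=d-2+g^2$ and $\sum_i|\xi_i|^2=d-1$. Hence
\begin{equation}\label{eq:trace}
\sum_i\ip{H_\mu\xi_i}{\xi_i}\ge\Gamma(\mu):=\iint e^{\beta g}(1-g)(d-2-g)\ud\mu\ud\mu .
\end{equation}
The function $\Gamma$ is continuous and rotation invariant. Under the assumptions of Theorem~\ref{thm:trap}, $\Gamma_*=\Gamma(\mu_*)$ is positive.

By nondegeneracy, the positive eigenvalues of $h_*$ on the critical set of $V_*$ are bounded below by some $\kappa>0$. The integral part of $H_{\mu_*}$ is compact. By Weyl's theorem, the spectrum of $H_{\mu_*}$ in $(0,\kappa)$ is therefore countable. We fix
\[
0<\lambda<\min\{\kappa/3,\ \Gamma_*/(2d)\}\quad\text{outside the spectrum of }H_{\mu_*}.
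\]

\begin{lemma}\label{lem:gap}
There is $\gamma\in(0,\lambda/2)$ with the following property. If $\dist(\mu,[\mu_*])\le\gamma$ and $h_\mu\le\lambda/2$ holds $\mu$-almost everywhere, then $H_\mu$ has no spectrum in $(\lambda-\gamma,\lambda+\gamma)$.
\end{lemma}

\begin{proof}
Suppose not. After rotations, there are such measures $\mu_n\to\mu_*$ and unit vectors $z_n\in L^2(\mu_n;\R^d)$ with $(\lambda-H_{\mu_n})z_n\to0$. The functions $F_n=\int k(\cdot,y)z_n(y)\ud\mu_n(y)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to some $F$. Also $h_{\mu_n}\to h_*$ uniformly.

For large $n$, the measures $\mu_n$ are supported in the closed set $\{h_*\le2\lambda/3\}$, and hence so is $\mu_*$. On this set $z_*=(\lambda-h_*)^{-1}F$ is continuous, and $\|z_n-z_*\|_{L^2(\mu_n)}\to0$. Passing to the limit gives $\|z_*\|_{L^2(\mu_*)}=1$ and $F=\int k(\cdot,y)z_*(y)\ud\mu_*(y)$. Thus $H_{\mu_*}z_*=\lambda z_*$, which contradicts the choice of $\lambda$.
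\end{proof}

Let $\Lambda\ge\lambda$ bound the norms of all $H_X$ and all $h_\mu(x)$. Put
\[
\eta_0=\min\{\gamma^2/(1+4\Lambda),\ \lambda/2\}.
\]

\begin{lemma}\label{lem:sep}
Let $z_t$ be a Lipschitz curve in a Hilbert space, and let $H_t$ be a Lipschitz family of self-adjoint operators, for $t\in[T,T']$. Suppose that $H_t$ has norm at most $\Lambda$ and no spectrum in $(\lambda-\gamma,\lambda+\gamma)$. Suppose also that
\[
\|\dot H_t\|_{\rm op}\le\eta_0,\qquad\|\dot z_t-H_tz_t\|\le\eta_0\|z_t\|,\qquad\ip{H_Tz_T}{z_T}\ge\lambda\|z_T\|^2 .
\]
Then $\frac{\mathrm d}{\mathrm dt}\|z_t\|\ge\frac\lambda2\|z_t\|$ almost everywhere. In particular, $\|z_t\|\le\frac2\lambda\|\dot z_t\|$ almost everywhere.
\end{lemma}

\begin{proof}
The form $Q=\ip{(H_t-\lambda)z_t}{z_t}$ satisfies
\[
\dot Q-2\lambda Q\ge2\|(H_t-\lambda)z_t\|^2-(1+4\Lambda)\eta_0\|z_t\|^2\ge0 .
\]
So $Q\ge0$ throughout, and $\ip{\dot z_t}{z_t}\ge(\lambda-\eta_0)\|z_t\|^2$.
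\end{proof}

\subsection{Characteristics of a trapped flow}

\begin{lemma}\label{lem:frame}
Suppose that a flow is $\delta$-trapped on an interval. Then there is a Lipschitz curve $O_t\in O(d)$ such that, uniformly on that interval,
\[
|\dot O_t|=o(1),\qquad W_2\big(\mu_t,(O_t)_\#\mu_*\big)=o(1).
\]
At the initial time, $O_t$ may be taken to minimize this distance. In this frame $\|V_{\mu_t}\circ O_t-V_*\|_{C^2}=o(1)$, and the characteristics $y=O_t^{-1}x$ solve
\[
\dot y=\nabla V_*(y)+E_t(y),\qquad\|E_t\|_{C^1}=o(1).
\]
\end{lemma}

\begin{proof}
Choose minimizing rotations $O_n$ at times one unit apart. Since $I_t=o(1)$, the rotation $O_n^{-1}O_{n+1}$ moves $\mu_*$ by $o(1)$. By compactness of $O(d)$, it is within $o(1)$ of the stabilizer of $\mu_*$. Successively multiply each $O_{n+1}$ on the right by an element of the stabilizer, so that $|O_{n+1}-O_n|=o(1)$. Interpolate along geodesics, and keep $O_t$ constant on a final incomplete interval. The remaining assertions hold because $\mu\mapsto V_\mu$ is Lipschitz from $W_2$ to $C^2$.
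\end{proof}

For an initial point $x$, put
\[
a_t(x)=\max\big\{|\cX_{\mu_t}(\phi_tx)|,\ \lambda_{\max}\big(h_{\mu_t}(\phi_tx)\big)\big\}.
\]
This quantity is small when the characteristic moves slowly and its neighbors do not separate from it quickly.

\begin{lemma}\label{lem:tracer}
For every $\eta>0$, all sufficiently small $\delta>0$ have the following property. Given $T_0\ge0$ and $\eps>0$, there is $T\ge T_0$ such that, for every flow that is $\delta$-trapped on $[T_0,\infty)$, the set $\{x:\sup_{t\ge T}a_t(x)>\eta\}$ has volume at most $\eps$.
\end{lemma}

\begin{proof}
We work in the frame of Lemma~\ref{lem:frame}. The critical set of $V_*$ has finitely many components. Call a component \emph{stable} if $h_*\le0$ on it. On any other component, $h_*$ has an eigenvalue above $3\lambda$ at every point. Let $N_j$ be disjoint tubular neighborhoods of the components, of radius $\rho$. We take $\rho$ small, and then $\delta$ small in terms of $\rho$. A stable $N_j$ is then forward invariant, and characteristics in it satisfy $a_t\le\eta$.

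\emph{Step 1: few points stay long in an unstable neighborhood.} Around each point of an unstable component, take a small coordinate cube whose first axis follows an eigenvector with eigenvalue above $3\lambda$. If $y$ and $y+z$ lie on one coordinate line parallel to that axis, then $\ip{h_*(y)z}z\ge\lambda|z|^2$. We take the cubes of diameter less than a small constant $r_1$. Finitely many of them, chosen independently of $\rho$, cover the unstable $N_j$.

Suppose that the characteristics starting at two such points at time $s$ both stay in $N_j$ until time $s'$. Let $y_t$ and $y_t+z_t$ be these characteristics, and put $H_t=h_*(y_t)$. This matrix has no eigenvalue in $(\lambda/2,3\lambda/2)$. Moreover,
\[
|\dot H_t|+|\dot z_t|\le C\rho,\qquad|\dot z_t-H_tz_t|\le C(\rho+|z_t|)|z_t| .
\]
As long as $|z_t|\le r_1$, Lemma~\ref{lem:sep} applies in $\R^d$ and gives $|z_t|\le C\rho<r_1$. So it applies on all of $[s,s']$, and $|z_s|\le2e^{-\lambda(s'-s)/2}$.

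By Fubini's theorem, the positions at time $s$ that stay in $N_j$ until time $s'$ have volume at most $Ce^{-\lambda(s'-s)/2}$. The corresponding initial points have volume at most
\begin{equation}\label{eq:volume}
Ce^{Cs-\lambda(s'-s)/2}.
\end{equation}

\emph{Step 2: there are boundedly many excursions.} Outside $\bigcup_jN_j$, the gradient of $V_*$ is bounded below. So a characteristic located there increases $V_*$ by some $v=v(\rho)>0$ within at most one unit of time.

Let $\chi$ be a Lipschitz function with slope $0$ on intervals of total length $v/2$ centered at the critical values, and slope $1$ elsewhere. The value $V_*(y_t)$ can decrease only where $|\nabla V_*|=o(1)$. For small $\delta$, it then lies in one of these intervals. Thus $\chi(V_*(y_t))$ is bounded and nondecreasing. It gains at least $v/2$ on $[t,t+1]$ whenever $y_t\notin\bigcup_jN_j$. Hence at most $J=J(\rho)$ of the intervals $[T_0+n,T_0+n+1]$ contain such a time.

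\emph{Step 3: conclusion.} Choose $T_0<T_1<\dots<T_{J+1}=T$ with integer differences. By Step 2, each characteristic spends one whole window $[T_l,T_{l+1}]$ in a single $N_j$. If this neighborhood is stable, then $a_t\le\eta$ for all $t\ge T$. By \eqref{eq:volume}, the remaining initial points have total volume at most $\eps$, provided the $T_l$ grow fast enough. This choice does not depend on the flow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}

Closedness follows from continuous dependence on the initial measure. Fix a small constant $r_2$, and then $\eta$ small in terms of $r_2$. Choose $\delta\le\gamma$ so that Lemma~\ref{lem:tracer} holds, and so that $\delta$-trapped flows satisfy $I_t\le\eta^2$ and $\Gamma(\mu_t)\ge3\Gamma_*/4$.

Suppose that all densities in some open set $\mathcal U\subset\cD_p$ are $\delta$-trapped on $[T_0,\infty)$. Pick a continuous $f\in\mathcal U$, and define
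\[
\mathcal K=\Big\{u\in L^2(\S):\ 0\le u\le1,\ \int u\le\eps\Big\},\qquad f_u=\frac{(1-u)f}{\int(1-u)f}.
\]
Choose $\eps$ so small that
\begin{equation}\label{eq:inside}
\psi_\#f_u\in\mathcal U\quad\text{for all }u\in\mathcal K\text{ and all diffeomorphisms with }\|\psi-\mathrm{id}\|_{C^1}\le\eps .
\end{equation}
This is possible because $\psi_\#f$ is uniformly close to $f$, while $\|\psi_\#(f_u-f)\|_p\le2\|f_u-f\|_p$. Let $T$ be given by Lemma~\ref{lem:tracer}. Next choose $\sigma>0$ small in terms of $T,\eps,\eta$, and finally $T'$ large in terms of $T,\sigma$. None of these choices depends on $u$.

\emph{Step 1: deleting the lingering mass.} For $u\in\mathcal K$, let $a^u_t$ refer to the flow started at $f_u$. Define
\[
\Theta(u)(x)=\min\Big\{1,\ \Big(\eta^{-1}\max_{T\le t\le T'}a^u_t(x)-1\Big)_+\Big\}.
\]
By Lemma~\ref{lem:tracer}, $\Theta$ maps $\mathcal K$ into itself. The set $\mathcal K$ is convex, and it is compact and metrizable in the weak topology of $L^2$. If $u_n\to u$ weakly, then $f_{u_n}\to f_u$ in $W_2$. The corresponding flows converge uniformly on $[0,T']$, so $\Theta(u_n)\to\Theta(u)$ uniformly. By the Schauder--Tychonoff theorem, $\Theta$ has a fixed point $u$.

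Let $\nu$ have density $f_u$, let $\mu_t$ be its flow, and let $X_t=\phi_t$ on $(\S,\nu)$. The density $f_u$ vanishes wherever $\max_{[T,T']}a^u_t\ge2\eta$. Therefore, $\nu$-almost everywhere,
\begin{equation}\label{eq:clean}
|\dot X_t|\le2\eta,\qquad h_{\mu_t}(X_t)\le2\eta\qquad\text{for all }t\in[T,T'].
\end{equation}
By Lemma~\ref{lem:gap}, $H_{X_t}$ has no spectrum in $(\lambda-\gamma,\lambda+\gamma)$ at these times.

\emph{Step 2: an unstable perturbation.} By \eqref{eq:trace} and the choice of $\lambda$, some index $i$ satisfies
\[
\ip{(H_{\mu_T}-\lambda)\xi_i}{\xi_i}\ge\Gamma_*/(4d).
\]
Let $Y$ be the Lagrangian solution with $Y_T=\Psi_{\sigma e_i}\circ X_T$, continued both forward and backward in time. Put $z=Y-X$. Then $z_T=\sigma\xi_i(X_T)+O(\sigma^2)$. So for small $\sigma$,
\begin{equation}\label{eq:kick}
\ip{H_{X_T}z_T}{z_T}\ge\lambda\|z_T\|^2,\qquad c\sigma\le\|z_T\|\le\|z_T\|_\infty\le2\sigma<r_2 .
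\end{equation}

The map $Y_0$ is the composition of $\phi_T$, the map $\Psi_{\sigma e_i}$, and the backward flow map of $Y$. On $[0,T]$ the two velocity fields are bounded in $C^2$, and they differ by at most $C\sigma e^{CT}$ in $C^1$. Gr\"onwall's inequality therefore gives $\|Y_0-\mathrm{id}\|_{C^1}\le C\sigma e^{CT}\le\eps$. By \eqref{eq:inside}, the flow of $Y$ is also trapped. Hence $\|\dot z_t\|\le2\eta$ for $t\ge T$.

\emph{Step 3: contradiction.} Consider the maximal subinterval of $[T,T']$ that starts at $T$ and on which $\|z_t\|_\infty\le r_2$. Since $r_2$ and $\eta$ are small, \eqref{eq:lin}, \eqref{eq:clean} and \eqref{eq:kick} show that Lemma~\ref{lem:sep} applies there. For $s\le t$ in this interval, it gives
\begin{equation}\label{eq:growth}
\|z_s\|\le e^{-\lambda(t-s)/2}\|z_t\|,\qquad\|z_t\|\le4\eta/\lambda .
\end{equation}
The bounds \eqref{eq:lin} and \eqref{eq:clean} also give $\frac{\mathrm d}{\mathrm dt}|z|\le\frac\lambda4|z|+C\|z\|$ pointwise. Using \eqref{eq:kick} and \eqref{eq:growth}, we obtain
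\[
\|z_t\|_\infty\le e^{\lambda(t-T)/4}\|z_T\|_\infty+C\int_T^te^{\lambda(t-s)/4}\|z_s\|\ud s\le C\|z_t\|\le C\eta<r_2 .
\]
So the interval is all of $[T,T']$. But then $2\ge\|z_{T'}\|\ge c\sigma e^{\lambda(T'-T)/2}$, which is false for our choice of $T'$. \qed

\section{Finitely many equilibria: Proof of Theorem~\ref{thm:finite} and Proposition~\ref{prop:limit}}\label{sec:finite}

We use the following case of Ax's theorem \cite[Theorem~3]{Ax}, a standard tool for exponential-polynomial equations. Let $y_1,\dots,y_k$, with $k\ge1$, be real-analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then the field $\R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\R$.

\begin{lemma}\label{lem:ax}
Let $p_1,\dots,p_m$ be real polynomials on $(\R^d)^n$, and let $c_1,\dots,c_m>0$. Each $p_j$ takes finitely many values on the critical set of $\sum_jc_je^{p_j}$ restricted to $(\S)^n$.
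\end{lemma}

\begin{proof}
The critical set is compact and real-analytic. It is therefore a finite union of connected analytic submanifolds \cite{BM}. So it suffices to show that all $p_j$ are constant along any analytic arc $x(s)$ of critical points.

Suppose not, and let $\F$ be the field of fractions of the real-analytic functions of $s$. The classes of the functions $p_j(x(s))$ generate a free abelian subgroup of $\F/\R$, of some rank $k\ge1$. Choose integer combinations $y_1,\dots,y_k$ of the $p_j$ that represent a basis. Then $p_j=\ip{n_j}y+b_j$, where $b_j\in\R$ and the vectors $n_j\in\mathbb Z^k$ span $\R^k$. Put
\[
z_l=e^{y_l},\qquad u=\sum_jc_je^{p_j}n_j=\sum_jc_je^{b_j}z^{n_j}n_j\in\F^k .
\]

Let $\partial$ be any $\R$-linear derivation of $\F$. From $|x_i|^2=1$ we get $\ip{x_i}{\partial x_i}=0$. At a critical point, $\sum_jc_je^{p_j}\nabla_{x_i}p_j$ is a multiple of $x_i$. Hence
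\[
\ip u{\partial y}=\sum_jc_je^{p_j}\,\partial p_j=0 .
\]
Apply this identity to two derivations and to their commutator. We obtain
\[
\ip{\partial_1u}{\partial_2y}-\ip{\partial_2u}{\partial_1y}=0 .
\]
So the vectors $(\partial y,\partial u)$ form an isotropic subspace of the symplectic space $\F^{2k}$. Its dimension is at most $k$.

On the other hand,
\[
\partial u=\Big(\sum_jc_je^{p_j}n_jn_j^\top\Big)\Big(\frac{\partial z_l}{z_l}\Big)_{l\le k}.
\]
The matrix is positive definite for every $s$, so it is invertible over $\F$. Hence the vectors $(\partial y,\partial z)$ also form a space of dimension at most $k$. In characteristic zero, a derivation can take arbitrary values on algebraically independent elements. Therefore $\R(y,z)$ has transcendence degree at most $k$ over $\R$. This contradicts Ax's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The measure $\sum_im_i\delta_{x_i}$ is stationary exactly when $(x_i)$ is a critical point of $\sum_{i,j}m_im_je^{\beta\ip{x_i}{x_j}}$. By Lemma~\ref{lem:ax}, only finitely many Gram matrices occur. A Gram matrix determines the configuration up to rotation.
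\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The function $I_t$ is integrable and Lipschitz, so it tends to zero. Hence every limit point of the flow is stationary.

Write $\mu_*=\sum_im_i\delta_{y_i}$ with distinct $y_i$. By Lemma~\ref{lem:ax} applied to $V_*$, the function $\ip\cdot{y_i}$ takes finitely many values on the critical set of $V_*$. So $y_i$ is an isolated critical point, and by the Morse--Bott property its Hessian is invertible. Choose disjoint closed balls $\overline B(y_i,2\rho)$ that contain no other critical point. For $\mu$ close to $\mu_*$, the potential $V_\mu$ has exactly one critical point in each ball, and it lies in $B(y_i,\rho)$. Let $\zeta_i$ be a smooth cutoff that equals one on $B(y_i,\rho)$ and is supported in $B(y_i,2\rho)$.

Suppose that the conclusion fails. For every small $\delta$ there are then intervals $[s_n,t_n]$, with $s_n\to\infty$, on which the flow is $\delta$-trapped and such that
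\[
\dist(\mu_{s_n},[\mu_*])\to0,\qquad\dist(\mu_{t_n},[\mu_*])=\delta .
\]
On each interval use the frame of Lemma~\ref{lem:frame}, and put $\tilde\mu_t=(O_t^{-1})_\#\mu_t$. On the support of $\nabla\zeta_i$ we have $|\cX_{\mu_t}\circ O_t|\ge c$. Hence
\[
\Big|\frac{\mathrm d}{\mathrm dt}\int\zeta_i\ud\tilde\mu_t\Big|\le C\tilde\mu_t(\operatorname{supp}\nabla\zeta_i)\le CI_t .
\]
Since $\tilde\mu_{s_n}\to\mu_*$ and $\int_{s_n}^\infty I_t\ud t\to0$, any limit point $\mu$ of $\tilde\mu_{t_n}$ satisfies $\int\zeta_i\ud\mu=m_i$.

This measure is stationary and lies within $o(1)$ of $\mu_*$. It therefore has the form $\sum_im_i\delta_{y_i'}$. But $\dist(\mu,[\mu_*])=\delta$, which is impossible for small $\delta$ by Theorem~\ref{thm:finite}.
\end{proof}

\end{document}
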